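# Lipschitz distance and hierarchical clustering with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single link clustering is known to minimize the Lipschitz distance from a finite dissimilarity space to a classification tree. Here the problem is treated when $k$ of the $n$ points may be left out. Let $\delta_k$ be the least distance that is then possible. For each fixed $\varepsilon\in(0,1)$, a deterministic polynomial time algorithm leaves out $O(k/\sqrt\varepsilon)$ points, after which single link clustering has distance at most $(3+\varepsilon)\delta_k$. With $3k$ points left out it reaches $6\delta_k$, where the previous bound was $O(\delta_k\log n)$. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, no polynomial time algorithm that leaves out $O(k)$ points achieves a constant factor below 3, even for metric spaces.

*Mathematics Subject Classification 2020:* 62H30, 68W25, 68Q17, 54E35.

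*Key words & Phrases:* Lipschitz distance, single link clustering, outliers, hardness of approximation.

## 1. Classification trees and Lipschitz distance.

Let $M$ be a set of $n$ points with a *dissimilarity* $d$, that is, a symmetric function which vanishes on the diagonal and is positive elsewhere. A classification tree on $S\subseteq M$ is identified with its ultrametric $d_T$. Its Lipschitz distance to $d$ is the logarithm of the distortion,

$$\delta_L(d,d_T)=\log\Big(\max\frac{d(x,y)}{d_T(x,y)}\cdot\max\frac{d_T(x,y)}{d(x,y)}\Big),\tag{1.1}$$

with both maxima over distinct $x,y\in S$.

Put $D=\log d$, with $D(x,x)=-\infty$. A *$t$-path* is a sequence of points in which consecutive points satisfy $D\le t$. Let $e(S)$ be the least $\delta\ge0$ such that, for every $t$, the ends of every $t$-path in $S$ satisfy $D\le t+\delta$. In the notation of [Hazewinkel, 1995], $e(S)=\log dsq(S)$.

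1.2. *Theorem* [Hazewinkel, 1995]. Every classification tree on $S$ has Lipschitz distance at least $e(S)$ to $d$. The single link tree of $S$ has distance exactly $e(S)$.

For the corresponding problem with additive error, see [Farach, Kannan, and Warnow, 1995].

## 2. Outliers.

One stray point can join two distant clusters and make $e(M)$ as large as one likes. We therefore allow $k$ points to be left out, and put

$$\delta_k=\min\{e(S): S\subseteq M,\ |M\setminus S|\le k\}.\tag{2.1}$$

A *$(K,\lambda)$-algorithm* is a deterministic polynomial time algorithm which, given $k$ and a rational dissimilarity $d$, finds a set $S$ with

$$|M\setminus S|\le Kk,\qquad e(S)\le\lambda\delta_k.\tag{2.2}$$

The single link tree of $S$ is then within Lipschitz distance $\lambda\delta_k$. In terms of distortion, an optimum $c$ becomes at most $c^\lambda$. For $k=0$ nothing is left out, and the result is the optimal tree of theorem 1.2.

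Theorem 4.2 gives an $(O(\varepsilon^{-1/2}),3+\varepsilon)$-algorithm and a $(3,6)$-algorithm. Theorem 3.5 excludes all constants $K$ and $\lambda<3$, assuming the Unique Games Conjecture and $\mathrm P\neq\mathrm{NP}$.

2.3. *Remark.* The closest earlier result is in [Sidiropoulos, Wang, and Wang, 2017] (theorem 4.2 of the arXiv version). It concerns additive error. Applied to $\log d$ plus a constant, it gives $K=3$ and $\lambda=O(\log n)$. That paper asks for better bicriteria guarantees or matching hardness, and for a treatment of multiplicative distortion.

Two related results concern other problems. For exact fits, $\delta_k=0$, [Fan, 2026] obtains $K=5/2$. For the expected distortion of *random* trees, [Chawla, Filtser, Sheridan, and Trachtenberg, 2026] come within a factor $32+\varepsilon$ using $O(\varepsilon^{-1}k\log k)$ outliers.

## 3. A lower bound for polynomial time algorithms.

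This section assumes the Unique Games Conjecture (UGC). A proof of it is announced in [OpenAI, 2026], but it is kept here as a hypothesis. Three published results are used. In the first two, a reduction is a polynomial time reduction from SAT, and "yes" and "no" refer to satisfiable and unsatisfiable formulas.

(A) [Khot, Kindler, Mossel, and O'Donnell, 2007]. Under UGC, for every $\zeta>0$ there are an $N$ and a reduction to weighted systems of equations $X_v-X_{v'}=\text{const}$ over $\mathbf Z/N$, of total weight 1. In the yes case some assignment violates weight at most $\zeta$. In the no case every assignment violates weight at least $1/2$.

(B) [Khot and Regev, 2008, section 3]. Under UGC, for all $\zeta,\gamma>0$ and $\ell\in\mathbf N$ there are an $R$ and a reduction producing a set $U$ and constraints $(w,w',\psi)$, where $w,w'\in U$ and $\psi$ permutes $[R]=\{1,\dots,R\}$.

- In the yes case there are $U_0\subseteq U$ with $|U_0|\ge(1-\zeta)|U|$ and $\varphi:U_0\to[R]$ such that $\psi(\varphi(w))=\varphi(w')$ for every constraint inside $U_0$.
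- In the no case, no $U_1\subseteq U$ with $|U_1|\ge\gamma|U|$ admits lists $J_w\subseteq[R]$ of size at most $\ell$ such that $\psi(J_w)\cap J_{w'}\ne\emptyset$ for every constraint inside $U_1$.

(C) [Dinur, Mossel, and Regev, 2009, theorem 3.1, for indicator functions]. Let $T$ be a symmetric, irreducible, aperiodic stochastic matrix on a finite set $\Omega$, and let $\beta>0$. There is an $\ell$, independent of $R$, for which every $A\subseteq\Omega^R$ has a list $J(A)\subseteq[R]$ of size at most $\ell$ with the following property. If $A,A'$ have density at least $\beta$, and no $x\in A$, $x'\in A'$ satisfy $T(x_i,x'_{\psi(i)})>0$ for all $i$, then $\psi(J(A))\cap J(A')\neq\emptyset$. Here $\psi$ is any permutation, and $J(A)$ consists of the coordinates of large low-degree influence.

We apply (A) and (B) to the same formula. The first will hide a coarse level of a classification tree, and the second a fine level.

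3.1. *Lemma.* Assume UGC, and let $q\ge2$ and $0<\eta<1$. There is a reduction producing a set $B$, a symmetric relation on $B$ called *conflict*, and a rational probability distribution $\pi$ on $B^q$ with the properties below. Elements of the support of $\pi$ are called *tuples*. Two tuples conflict if an entry of one conflicts with an entry of the other.

(i) Tuples with a common entry, in any positions, do not conflict.

(ii) In the yes case, $B$ has a partition into conflict-free classes such that, with probability at least $1-\eta$, all entries of a random tuple lie in one class.

(iii) In the no case, let $X$ be a set of tuples with $\pi(X)\ge\eta$. Let $\chi$ be a colouring of $X$ in which tuples that differ in only one position have the same colour. Then two tuples of the same colour conflict.

*Proof.* Put $\kappa=\ln(1/\eta)$. Choose $h$ so large that $\xi=\sqrt{2(q+1)\kappa/h}$ satisfies $2(q+1)^2\xi<1/6$, and apply (A) with $\zeta=\eta/h$.

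Discard equations of weight zero and unused variables. Using two new variables, replace each equation by a chain of three equations, each with a third of its weight. The graph of the system is now simple. The least violated weight is at most $\zeta$ in the yes case and at least $1/6$ in the no case.

Let $B_1$ consist of the pairs $(v,a)$, where $v$ is a variable and $a\in\mathbf Z/N$. Let $(v,a)$ and $(v,a')$ conflict when $a\ne a'$. Choose an equation by weight, a random order $v,v'$ of its variables, and a uniform solution $a,a'$. Let $\omega$ be the law of $((v,a),(v',a'))$. Its support is a graph on $B_1$. Since the graph of the system is simple, conflicting elements are not joined by a path of one or two edges.

For $0\le j\le q$, let $\tau_j(b,b')\in B_1^q$ consist of $j$ copies of $b'$ followed by $q-j$ copies of $b$. Let $\pi_1$ be the law of $\tau_j(b,b')$ for uniform $j$ and $(b,b')\sim\omega$.

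Put $B=B_1^h$, with two elements conflicting if they conflict in some coordinate. View $\sigma\in B^q$ as a matrix with rows $\sigma_1,\dots,\sigma_q$ and columns $\sigma^1,\dots,\sigma^h$. Under $\pi$, the columns are independent with law $\pi_1$.

Any two entries of a column are equal or adjacent, which gives (i). For (ii), take an assignment $\alpha$ violating weight at most $\zeta$, and classify $(v,a)$ by $a-\alpha(v)$. These classes are conflict-free, and a column meets two of them with probability at most $\zeta$. The product partition of $B$ gives (ii).

Suppose that $X,\chi$ violate (iii). We shall construct an assignment violating weight less than $1/6$. Draw $\sigma$ from $\pi$ conditioned on $X$. This law has relative entropy (KL) at most $\kappa$ with respect to the product measure $\pi$, so

$$\sum_i \mathrm{KL}\big(\mathrm{law}(\sigma^i)\,\|\,\pi_1\big)\le\kappa .$$

Write $\sigma_{-j}$ for $\sigma$ without row $j$, and put $Z_i=(\chi(\sigma),\sigma^1,\dots,\sigma^{i-1})$. For each $j\in[q]$,

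$$\begin{aligned}\kappa&\ge\sum_i\mathbf E\,\mathrm{KL}\big(\mathrm{law}(\sigma_j^i\mid\sigma_{-j},\sigma_j^1,\dots,\sigma_j^{i-1})\,\|\,\pi_1(\cdot\mid\sigma^i_{-j})\big)\\&\ge\sum_i\mathbf E\,\mathrm{KL}\big(\mathrm{law}(\sigma_j^i\mid Z_i,\sigma^i_{-j})\,\|\,\pi_1(\cdot\mid\sigma^i_{-j})\big).\end{aligned}$$

The first inequality is the chain rule. The second is convexity: $\sigma_{-j}$ determines $\chi(\sigma)$, so the first conditioning determines the second. Adding these $q+1$ bounds, we find one index $i$ whose $q+1$ terms are all at most $\xi^2/2$.

For $s$ in the support of $\pi_1$, define a nonnegative vector $f(s)$ by

$$f(s)_z=\Pr(Z_i=z,\ \sigma^i=s)/\pi_1(s).$$

Let $E_jf$ be the conditional mean of $f$, under $\pi_1$, given all entries but the $j$-th. The term for row $j$ is the relative entropy between the distributions $\pi_1(s)f(s)_z$ and $\pi_1(s)E_jf(s)_z$. Pinsker's inequality gives, in the $\ell_1$ norm,

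$$\mathbf E_{\pi_1}\big|\|f\|-1\big|\le\xi,\qquad \mathbf E_{\pi_1}\|f-E_jf\|\le\xi\quad(j\in[q]).\tag{3.2}$$

The function $E_jf$ has the same value at $\tau_{j-1}(b,b')$ and at $\tau_j(b,b')$. The laws of $\tau_0,\dots,\tau_q$ add up to $(q+1)\pi_1$. Hence $\mathbf E_\omega\|f(\tau_{j-1})-f(\tau_j)\|\le(q+1)\xi$. Writing $g(b)=f(b,\dots,b)$, we obtain

$$\mathbf E_\omega\big|\|g(b)\|-1\big|\le(q+1)\xi,\qquad \mathbf E_\omega\|g(b)-g(b')\|\le q(q+1)\xi.\tag{3.3}$$

Put $Y(b)=\{(z,\theta):0<\theta\le g(b)_z\}$, a set of measure $\|g(b)\|$. The variable $Z_i$ records the colour, and tuples of one colour do not conflict. Therefore the union $Y(v)=\bigcup_aY(v,a)$ is disjoint.

Draw an infinite sequence of independent uniform points from $\bigcup_vY(v)$. Give $v$ the value $a$ if the first point in $Y(v)$ lies in $Y(v,a)$. If $Y(v)$ is empty, use any value.

Consider an equation on $v,v'$ for which $Y(v)$ has measure at least $N/2$. It is satisfied unless the first point in $Y(v)\cup Y(v')$ lies in $Y(v,a)\,\triangle\,Y(v',a')$ for one of its $N$ solutions $a,a'$. This has probability at most $(2/N)\sum\|g(v,a)-g(v',a')\|$, the sum being over the solutions.

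By (3.3) and Markov's inequality, the first variable of a random equation has $Y(v)$ of measure below $N/2$ with probability at most $2(q+1)\xi$. The expected violated weight is thus at most $2(q+1)\xi+2q(q+1)\xi<1/6$, a contradiction. ∎

3.4. *Lemma.* Let $P,P'$ be probability distributions on a finite set, with no element of mass greater than $1/2$ in both. Colour the elements red or blue, independently and uniformly. With probability at least $1/4$, both $P(\text{red})\ge1/8$ and $P'(\text{blue})\ge1/8$.

*Proof.* It suffices to find disjoint sets $A,A'$ with $P(A),P'(A')\ge1/4$. Indeed, with probability at least $1/2$, half or more of the mass of $A$ is red, and independently the same holds for $A'$ and blue.

Suppose some element $x$ has mass at least $1/4$ in one distribution. By symmetry let $P(x)\ge P'(x)$. Then $P'(x)\le1/2$, and we take $\{x\}$ and its complement. If there is no such element, split the set into two parts of $P$-mass at least $1/4$, and let $A'$ be the part of larger $P'$-mass. ∎

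3.5. *Theorem.* Assume UGC, and fix $0<\eta<1/2$ and a rational $c>1$. For $n$-point spaces with dissimilarities in $\{1,c,c^2,c^3\}$, it is NP-hard to distinguish between the following cases.

- Some set $S$ of at least $(1-\eta)n$ points has $e(S)\le\log c$.
- Every set $S$ of at least $\eta n$ points has $e(S)=3\log c$.

These spaces are metric when $c^3\le2$. Consequently, unless $\mathrm P=\mathrm{NP}$, there is no $(K,\lambda)$-algorithm for any constants $K$ and $\lambda<3$, even for metric spaces.

*Proof.* Take logarithms to base $c$. It suffices to prove the statement with $5\eta$ in place of $\eta$, for small rational $\eta$.

*Constants.* Choose $q\ge2$ with $2/(q+2)\le\eta$, and take $B,\pi$ from lemma 3.1. Let $\Omega=[q]\cup\{*_1,*_2\}$. For $j\in[q]$, define a symmetric matrix $T_j$ whose nonzero entries are, for $a\in[q]\setminus\{j\}$ and $s=1,2$,

$$T_j(j,*_s)=\tfrac12,\qquad T_j(a,*_s)=T_j(*_s,*_s)=\tfrac1{2q},\qquad T_j(a,a)=1-\tfrac1q .$$

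It is stochastic, irreducible and aperiodic. Let $\ell$ be given by (C) for all these matrices and $\beta=\eta/8$. Apply (B) with $\zeta=\eta$, $\gamma=(\eta/q)^2$ and list size $2\ell$.

*The space.* For a tuple $\sigma$ and $x\in\Omega^R$, form the word $u\in(B\cup\{*\})^R$ with $u_i=\sigma_{x_i}$ if $x_i\in[q]$, and $u_i=*$ otherwise. Let $F$ be the set of entries of $\sigma$. For $w\in U$, write $[w,\sigma,x]=(w,F,u)$.

These triples form a set $M_0$ of polynomial size. Let $\mu$ be the law of $[w,\sigma,x]$ for independent uniform $w,x$ and $\sigma\sim\pi$. For distinct points $(w,F,u)$ and $(w',F',u')$, define $D$ as follows.

- $D=0$ if $F\cap F'\ne\emptyset$ and, for one of the two orders of the points, there is a constraint $(w,w',\psi)$ such that $u_i=u'_{\psi(i)}$ whenever neither is $*$.
- $D=1$ in the other cases where $F\cap F'\ne\emptyset$.
- $D=3$ if an element of $F$ conflicts with an element of $F'$. By 3.1(i), the two sets are then disjoint.
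- $D=2$ otherwise.

*The yes case.* Keep the points for which $w\in U_0$, $u_{\varphi(w)}\ne*$, and $F$ lies in one class of 3.1(ii). They have measure at least $1-3\eta$.

Along a 0-path of kept points, the letter $u_{\varphi(w)}\in F$ is constant, so the ends have $D\le1$. Along a 1-path the class containing $F$ is constant, so the ends have $D\le2$. Since $D\le 3$ throughout, the kept set has $e\le1$.

*The no case.* Let $\mu(S)\ge4\eta$, and consider the components of the graph of pairs in $S$ with $D=0$. We show that some component contains a pair with $D=3$.

Call $(w,\sigma)$ *heavy* if $[w,\sigma,x]\in S$ for at least a fraction $\eta$ of all $x$. A random pair is heavy with probability at least $3\eta$. For a heavy pair, let $P_{w,\sigma}$ be the law of the component of $[w,\sigma,x]$, given that this point is in $S$. Let $\chi_w(\sigma)$ be a most probable component.

Fix tuples $\sigma,\sigma'$ that agree outside position $j$. Call $w$ *exceptional* if $(w,\sigma)$ and $(w,\sigma')$ are heavy and $\chi_w(\sigma)\ne\chi_w(\sigma')$. We claim that fewer than $4\gamma|U|$ elements are exceptional.

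Suppose otherwise. For exceptional $w$, lemma 3.4 applies to $P_{w,\sigma}$ and $P_{w,\sigma'}$. By averaging, there are a red and blue colouring of the components and a set $U_1$ with $|U_1|\ge\gamma|U|$ such that, for $w\in U_1$, both

$$A_w=\{x:[w,\sigma,x]\text{ is red}\},\qquad A'_w=\{x:[w,\sigma',x]\text{ is blue}\}$$

have density at least $\eta/8$.

Let $(w,w',\psi)$ be a constraint inside $U_1$. If $x\in A_w$ and $x'\in A'_{w'}$ had $T_j(x_i,x'_{\psi(i)})>0$ for all $i$, then the red point $[w,\sigma,x]$ and the blue point $[w',\sigma',x']$ would have $D=0$. This is impossible. By (C), $\psi(J(A_w))$ meets $J(A'_{w'})$. The lists $J(A_w)\cup J(A'_w)$ therefore contradict (B), which proves the claim.

Next fix $w$, $j$ and a value of $\sigma_{-j}$. For a component $C$, let $\alpha_C$ be the conditional probability that $(w,\sigma)$ is heavy with $\chi_w(\sigma)=C$. Put $\alpha=\sum_C\alpha_C$. Choose a component with the largest value $\alpha_{\max}$, and call it *preferred* for $(w,j,\sigma_{-j})$. Two conditionally independent tuples are both heavy, with different components, with probability

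$$\alpha^2-\sum_C\alpha_C^2\ \ge\ \alpha(\alpha-\alpha_{\max})\ \ge\ (\alpha-\alpha_{\max})^2 .$$

By the claim and the Cauchy–Schwarz inequality, the mean of $\alpha-\alpha_{\max}$ over $w$ and $\sigma_{-j}$ is at most $2\sqrt\gamma$.

Let $X_w$ consist of the tuples $\sigma$ for which $(w,\sigma)$ is heavy and $\chi_w(\sigma)$ is preferred for every $j$. The mean of $\pi(X_w)$ is at least $3\eta-2q\sqrt\gamma=\eta$. For some $w$, therefore, 3.1(iii) applies to $X_w,\chi_w$. It gives conflicting tuples with the same component. That component contains a pair with $D=3$, so $e(S)=3$.

*Removing the weights.* Put $Q=\lceil|M_0|/\eta\rceil$. Replace each point $y$ by $\lceil Q\mu(y)\rceil$ copies, with $D=0$ between copies. The resulting space has $n\ge Q$ points.

In the yes case we omit at most $3\eta Q+|M_0|\le4\eta n$ copies, and the same argument gives $e\le1$. In the no case, any $5\eta n$ copies come from points of measure at least $(5\eta Q-|M_0|)/Q\ge4\eta$, so they have $e=3$. This proves the hardness statement.

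For the consequence, use that statement with $\eta\le1/(K+1)$, and put $k=\lfloor\eta n\rfloor$. A $(K,\lambda)$-algorithm keeps at least $\eta n$ points. It returns $e(S)\le\lambda<3$ in the first case and $e(S)=3$ in the second. ∎

3.6. *Remark.* Words with blanks are used as in the test of [Bansal and Khot, 2009]. The chain rule argument and the sampling in lemma 3.1 are adapted from proofs of the parallel repetition theorem [Raz, 1998; Holenstein, 2009].

## 4. Single link clustering after deletion.

Clusters have to be separated at many levels, and we cannot afford to pay for the same outlier at each of them. The following lemma gives a condition under which the losses telescope.

Let $G_1,\dots,G_L$ be graphs on a finite set $V$, and let lists $\Lambda_i(v)\subseteq V$ be given. Write $N_i(A)$ for $A$ together with its neighbours in $G_i$. Call $I\subseteq V$ *admissible* if there are sets $C_i\subseteq V$ and labels $f_i(v)\in\Lambda_i(v)$, for $v\in C_i$, such that

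- $I\subseteq C_1$, and $N_i(C_i)\subseteq C_{i+1}$ for $i<L$;
- $f_i$ is constant on $C_i\cap N_i(w)$ for every $w\in V$.

4.1. *Lemma.* From the graphs and lists alone, one can find in polynomial time a set $S\subseteq V$, at least as large as every admissible set, with the following property. For each $i$, the lists $\Lambda_i(v)$ of the points of any component of $G_i[S]$ have a common element.

*Proof.* Take nonnegative variables $y_i(v,z)$ and $y'_i(v,z)$ for $v,z\in V$. Put $a_i(v)=\sum_zy_i(v,z)$, $a'_i(v)=\sum_zy'_i(v,z)$ and $a_{L+1}(v)=1$. Maximize $\sum_va_1(v)$ subject to

$$y_i(v,z)=0\ \ (z\notin\Lambda_i(v)),\qquad y_i(v,z)\le y'_i(w,z)\ \ (w\in N_i(v)),\qquad a'_i(v)\le a_{i+1}(v).$$

For an admissible $I$, let $y_i(v,z)$ indicate that $v\in C_i$ and $f_i(v)=z$. Put $y'_i(w,z)=\max_{v\in N_i(w)}y_i(v,z)$. Then $a_i$ and $a'_i$ are the indicators of $C_i$ and $N_i(C_i)$. This solution is feasible, so the optimum is at least $|I|$.

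Solve the linear program and put $S_0=\{v:a_1(v)>0\}$. On $S_0$ all $a_i$ and $a_i'$ are positive. The ratios $q_i=a_i/a'_i$ satisfy

$$\prod_{i=1}^Lq_i(v)\ge\prod_{i=1}^L\frac{a_i(v)}{a_{i+1}(v)}=a_1(v).$$

For $i=1,\dots,L$, construct $S_i\subseteq S_{i-1}$ as follows. Put $\rho(v)=\prod_{j>i}q_j(v)$. Start with all points of $S_{i-1}$ undecided. While the undecided set $W$ is nonempty, define the gain of a pair $(z,\theta)\in V\times(0,1]$ to be

$$\sum_{v\in W}\rho(v)\Big(\mathbf 1[\theta\le y_i(v,z)]-q_i(v)\,\mathbf 1[\theta\le y'_i(v,z)]\Big).$$

Summing over $z$ and integrating over $\theta$ gives zero. The gain vanishes outside the set of pairs with $\theta\le y'_i(v,z)$ for some $v\in W$, and this set has positive measure. It therefore contains a pair of nonnegative gain. One is found by trying the values of $y_i$ and $y'_i$ for $\theta$.

Declare all $v\in W$ with $\theta\le y'_i(v,z)$ decided. Put those with $\theta\le y_i(v,z)$ into $S_i$, with label $z\in\Lambda_i(v)$.

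When a point enters $S_i$, all its undecided neighbours are decided in the same step. Hence neighbours in $S_i$ have the same label. Adding the gains gives

$$\sum_{v\in S_i}\prod_{j>i}q_j(v)\ \ge\sum_{v\in S_{i-1}}\prod_{j\ge i}q_j(v).$$

Thus $S=S_L$ has the required property, and $|S|\ge\sum_va_1(v)$. ∎

4.2. *Theorem.* For every integer $p\ge1$ there is a $(K,\lambda)$-algorithm with

$$K=2p+3,\qquad\lambda=3+\frac1{2p^2+2p+1}.$$

There is also a $(3,6)$-algorithm. Neither requires the triangle inequality.

*Proof.* Put $r=2p+3$ and $m=p(r-1)+1=2p^2+2p+1$. Suppose first that $\delta=\delta_k$ is known. Let $I^*$ attain (2.1); it is used only in the analysis.

*Short paths.* As long as the remaining points contain, for some $t$, a $t$-path of at most $r$ points whose ends have $D>t+\delta$, delete its points. Such paths can be found by breadth first search in the threshold graphs.

Suppose $g$ paths are deleted. Let $V$ be what remains, and put $I=I^*\cap V$. Each deleted path contains a point outside $I^*$, so $|V\setminus I|\le k-g$. We have $e(I)\le\delta$, and

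$$\text{the ends of a $t$-path in $V$ with at most $2p+2$ steps have }D\le t+\delta.\tag{4.3}$$

If $\delta=0$ or $|V|\le1$, then $V$ is ultrametric and we return it.

*Levels.* Let $t_1$ be $\delta/m$ plus the least value of $D$ on distinct points of $V$. As long as some value exceeds $t_i$, let $t_{i+1}$ be $\delta/m$ plus the least such value. There are at most $n^2$ levels, and $t_{i+1}\ge t_i+\delta/m$. Every value lies in one of the intervals $[t_i-\delta/m,\,t_i]$.

Let $G_i$ join the pairs in $V$ with $D\le t_i$. Let $\Lambda_i(v)$ consist of the points reached from $v$ by a $(t_i+2\delta)$-path in $V$ of at most $p+1$ steps.

Cut the sequence of indices into consecutive blocks of length $p$, the last possibly shorter. Let $j(i)\in[p]$ be the position of $i$ in its block. Deal the blocks cyclically into $r$ subsequences. Within its subsequence, the successor of $i$, if any, is $i+1$ when $j(i)<p$ and $i+m$ when $j(i)=p$.

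*Admissibility.* We show that $I$ is admissible for each subsequence. Let $C_i$ consist of the points joined to $I$ by a $t_i$-path in $V$ of at most $j(i)$ steps. It contains $I$.

If $j(i)<p$, then $N_i(C_i)\subseteq C_{i+1}$ by definition. If $j(i)=p$, then (4.3) shows that each point of $N_i(C_i)$ has $D\le t_i+\delta\le t_{i+m}$ to a point of $I$. So $N_i(C_i)\subseteq C_{i+m}$.

Partition $I$ into the classes connected by $(t_i+\delta)$-paths in $I$, and choose a representative of each class. Since $e(I)\le\delta$, two points of one class have $D\le t_i+2\delta$. For $v\in C_i$, choose a path as in the definition of $C_i$, ending at $\hat v\in I$. Let $f_i(v)$ be the representative of the class of $\hat v$. Then $f_i(v)\in\Lambda_i(v)$.

If $v,v'\in C_i\cap N_i(w)$, then $\hat v$ and $\hat v'$ are joined through $w$ by a $t_i$-path of at most $2p+2$ steps. By (4.3) they lie in one class, so $f_i(v)=f_i(v')$. This proves admissibility.

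*The output.* Apply lemma 4.1 to each nonempty subsequence, and let $S$ be the intersection of the resulting sets. Each omits at most $k-g$ points of $V$. Hence

$$|M\setminus S|\le rg+r(k-g)=rk.$$

Consider a path between distinct points of $S$ whose largest step has $D=s$. Choose $i$ with $t_i-\delta/m\le s\le t_i$. By lemma 4.1, the lists $\Lambda_i$ of the two ends intersect. The ends are therefore joined by a $(t_i+2\delta)$-path in $V$ of at most $2p+2$ steps. By (4.3) they have

$$D\le t_i+3\delta\le s+(3+1/m)\delta .$$

This proves (2.2).

*The $(3,6)$-algorithm.* Delete only paths of three points. The ends of a two-step $t$-path in $V$ then have $D\le t+\delta$, and those of a four-step $t$-path have $D\le t+2\delta$.

Use $p=m=1$ and keep all levels in one sequence. The two-step bound gives $N_i(C_i)\subseteq C_{i+1}$. Form the classes of $I$ with $(t_i+2\delta)$-paths, and the lists with $(t_i+3\delta)$-paths of at most two steps. The four-step bound then proves admissibility as before. It also bounds the ends of the path in the last step by $t_i+5\delta\le s+6\delta$. At most $3g+(k-g)\le3k$ points are omitted.

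*Finding $\delta_k$.* This number is zero or a difference of two values of $D$. Run the construction for all $O(n^4)$ nonnegative candidates. Among the outputs that omit at most $Kk$ points, take one with least $e(S)$. Every comparison involving logarithms amounts to comparing two products of $O(m)$ values of $d$, so the running time is polynomial. ∎

4.4. *Remark.* The deletion of triples is the algorithm of [Sidiropoulos, Wang, and Wang, 2017]. Rounding by pairs $(z,\theta)$ is due to [Kleinberg and Tardos, 2002]. It is applied to the levels of a random ultrametric in [Munagala, Sankar, and Taylor, 2023]. What is added here is that, once short paths are deleted, the outliers can be attached to the true clusters through the growing sets $C_i$. This makes the losses at different levels telescope. I do not know whether $\lambda=3$ itself is possible with constant $K$.

4.5. *Corollary.* Let $(K,\lambda)$ be a pair from theorem 4.2, let $d$ be a rational metric, and let $k<n$.

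(i) If all but $k$ points fit an ultrametric with maximum additive error $\epsilon$, one can fit all but $Kk$ points by an ultrametric with error at most $\lambda\epsilon$, in polynomial time.

(ii) The same holds for tree metrics, with error at most $3\lambda\epsilon$.

*Proof.* The proof of theorem 4.2 applies to any symmetric rational function $D$ on pairs of distinct points. For its output $S$, let $u(x,y)$ be the least $t$ for which a $t$-path in $S$ joins $x\ne y$. Then $u$ satisfies the ultrametric inequality, and $u\le D\le u+e(S)$.

For (i), take $D=d$. The set that fits has $e\le2\epsilon$, so $u+e(S)/2$ is as required.

For (ii), try every point $o$, with $D(x,y)=d(x,y)-d(o,x)-d(o,y)$. Suppose $o$ belongs to the set that fits. The same expression for the tree metric satisfies the ultrametric inequality and differs from $D$ by at most $3\epsilon$. That set thus has $e\le6\epsilon$, and $e(S)\le6\lambda\epsilon$.

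The triangle inequality gives $0\le-u(x,y)/2\le\min(d(o,x),d(o,y))$. As in Gromov's tree approximation, glue the segments $[0,d(o,x)]$, $x\in S$, along initial pieces of length $-u(x,y)/2$. In the resulting tree their ends have distances $d(o,x)+d(o,y)+u(x,y)$. Attaching pendant edges of length $e(S)/4$ leaves error at most $e(S)/2$. ∎

In particular, $3k$ outliers give tree error $18\epsilon$. The bound in [Sidiropoulos, Wang, and Wang, 2017] is $O(\epsilon\log n)$ with $4k$ outliers.

## 5. Example.

The logarithmic factor cannot be avoided by deleting bad triples alone. Let $k\ge2$. Take one copy of $\{0,1,\dots,k\}$ and $3k+1$ copies of $\{0,1,2\}$, each with the distance $|x-y|$. Put distance $k$ between different pieces. This is a metric space with $n=10k+4$ points and $e(M)=\log k$.

Omitting $k$ points of the long piece leaves $e=\log2$, and no omission of $k$ points touches all the short pieces. Hence $\delta_k=\log2$.

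Now delete triples, as in the first step of theorem 4.2, with some tolerance $\delta$. If $\delta<\log2$, every short piece loses a point, which exceeds the budget $3k$. If $\delta\ge\log2$, the triangle inequality shows that nothing is deleted, and the Lipschitz distance stays at $\log k$. The $(3,6)$-algorithm reaches at most $6\log2$ for every $k$.
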